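# Feasibility of Scenario Approximations of Convex Robust Programs under Ergodic Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract** Solutions of scenario programs are known to converge to solutions of the robust program when the scenarios are stationary and ergodic. For feasible convex programs over a compact set, we ask whether their violation probability tends to zero, as it does under independence. For stationary ergodic Markov chains, it does so for every program if and only if the chain is Harris. Otherwise there is a planar program for which it is eventually equal to one. For general stationary ergodic sequences, we consider arbitrary procedures based on the sampled constraints. Some procedure is asymptotically feasible and optimal for all programs whose feasible set has interior if and only if the sequence satisfies a uniform recurrence condition. Finally, a centerpoint of the solutions computed on sliding windows is asymptotically feasible and optimal, without interior points, for every strongly mixing sequence and every uniformly recurrent chain. For a chain with spectral gap $\gamma$, its violation probability is $O(1/(\gamma n))$ at any fixed confidence level, with a constant polynomial in the dimension.

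**Keywords** Robust programming · Scenario approximation · Violation probability · Ergodic sequences · Markov chains · Centerpoints

## 1 Introduction

This paper studies when one trajectory of a stationary process can replace an independent sample in the scenario approximation of a convex robust program. In such a program, a linear cost is minimized subject to a random constraint that must hold almost surely. The scenario program retains only $n$ observed constraints.

For independent scenarios and $p$ variables, Calafiore and Campi [1] proved that the scenario solution violates a fresh constraint with probability at most $p/(n+1)$. Campi and Garatti [2] found the sharp tail bound (see [3] for recent developments). The strength of these results is that the constraint may depend on the scenario in an arbitrary measurable way.

Observed scenarios are seldom independent. Seri and Choirat [4, Corollary 5.2] allowed them to be stationary and ergodic, and proved that the scenario solutions still approach the robust ones. This does not settle their feasibility, because the violation probability is only lower semi-continuous.

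We show that ergodicity is not enough for feasibility, and we identify what is needed. Stationary ergodic Markov chains fall into three classes. In the first, the scenario solution is asymptotically feasible for every convex program. In the second, it can violate almost every constraint, but a different procedure always succeeds. In the third, no procedure succeeds for all programs, even in the plane. The third class contains the irrational rotations and the randomly started Halton sequence. For programs whose feasible set has interior, the criterion for the existence of a successful procedure holds for all stationary ergodic sequences.

## 2 Preliminaries

The usual route to feasibility under dependence is a uniform law of large numbers. Such a law holds for every ergodic sequence on Vapnik–Chervonenkis (VC) classes [5], and more generally on universal Glivenko–Cantelli classes [6], under measurability conditions. Uniform laws for independent samples extend to absolutely regular sequences [7], but not to all ergodic ones [8]. Feasibility bounds of VC type for independent samples are given in [9]. These results do not decide our question, since the violation sets of a convex program need not obey a uniform law even under independence.

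Several of our arguments have antecedents.

- The positive result on scenario solutions adapts the deletion argument of [1] to blocks. Blocks are also deleted in the analysis of conformal prediction in [10].
- Singular bivariate laws are the source of counterexamples for $U$-statistics in [11].
- The impossibility theorem is in the spirit of Nobel [12]. Hanneke [13] characterized the sequences from which every function can be learned. All stationary sequences satisfy his condition, so our criterion is a different one.
- Tancer [14] used expansion to force many convex sets to share a point. Our centerpoint argument rests on a related idea. Aggregation of independent estimates by Radon points appears in [15].

To our knowledge, the characterizations and the spectral gap guarantee below are new.

Section 3 states the problem, Sect. 4 defines the approximations and Sect. 5 contains the results. Section 6 compares some sequences in the unit interval, and Sect. 7 lists what remains open. Proofs are in Appendix A, and the tools they use are in Appendix B.

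Throughout, $(Y_i)_{i\in\mathbb Z}$ is a stationary ergodic sequence in a standard Borel space $\mathbf Y$. Its marginal law is $\pi$, and $T$ is the shift on its path space. When it is a Markov chain, $Q$ denotes the transition kernel. We write $[n]=\{1,\dots,n\}$.

## 3 Description of the Problem

A *convex program* in $\mathbb R^p$ consists of a compact convex set $\mathbf X\subset\mathbb R^p$, a vector $c$, and a measurable function $f:\mathbf X\times\mathbf Y\to\mathbb R$ that is convex and lower semi-continuous in $x$. Put

$$\Gamma(y)=\{x\in\mathbf X: f(x,y)\le0\},\qquad B(x)=\{y: f(x,y)>0\},\qquad V(x)=\pi(B(x)).$$

The *violation probability* $V(x)$ is the long-run frequency with which $x$ fails on an independent run of the process. The robust program is

$$\min_{x\in\mathbf X}\ c^{\mathrm T}x,\quad\text{subject to}\quad V(x)=0. \tag{1}$$

Its feasible set is the continuous intersection used in [4]. It is convex, and it is compact because $V$ is lower semi-continuous by Fatou's lemma. **We always assume that it is nonempty**, and we denote the optimal value by $v^\star$. The program is *regular* if its feasible set has nonempty interior.

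**Definition 3.1** A *procedure* returns, for each $n$, a point $z_n\in\mathbf X$ that is a measurable, possibly randomized, function of $(Y_i,\Gamma(Y_i))_{i\in[n]}$. It may use $\mathbf X$, $c$ and the law of the sequence, but has no other access to $f$. It is *consistent* for a program if $V(z_n)\to0$ and $(c^{\mathrm T}z_n-v^\star)_+\to0$ in probability.

By compactness, consistency implies that the distance from $z_n$ to the solution set of (1) tends to zero in probability.

**Definition 3.2** (i) Let $s_k$ be the expected mass of the $\pi$-singular part of the conditional law of $Y_0$ given $(Y_i)_{|i|\ge k}$. The sequence is *nondegenerate* if $s_k\to0$.

(ii) It is *pairwise singular* if the law of $(Y_0,Y_k)$ is singular with respect to $\pi\otimes\pi$ for every $k\ge1$. A stationary ergodic Markov chain is *Harris* if it is not pairwise singular (see [16]).

(iii) It is *uniformly recurrent* if

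$$\theta_n:=\sup_{A}\ \pi(A)\,\mathbb P\{Y_1\notin A,\dots,Y_n\notin A\}\longrightarrow0,$$

where the supremum is over measurable $A\subseteq\mathbf Y$.

(iv) It is *Cesàro strongly mixing* if

$$\kappa_n:=\sup_{E,F}\Big|\frac1n\sum_{k=1}^n\mathbb P(E\cap T^{-k}F)-\mathbb P(E)\mathbb P(F)\Big|\longrightarrow0,$$

where the supremum is over $E\in\sigma(Y_i:i\le0)$ and $F\in\sigma(Y_i:i\ge0)$.

(v) A Markov chain has *spectral gap* $\gamma\in(0,1]$ if $\|Qg\|_{L^2(\pi)}\le(1-\gamma)\|g\|_{L^2(\pi)}$ for every $g$ with mean zero. Reversibility is not required.

*Remark 3.1* (i) If $\mathbf Y$ is countable, then $s_1=0$. The same holds for a signal in $\mathbb R^d$ observed with additive i.i.d. noise that is independent of the signal and has a density. An absolutely regular sequence with coefficients $\beta_k$ has $s_k\le3\beta_k$.

(ii) Condition (iv) was introduced by Cogburn under the name of uniform ergodicity (see [17]). Every strongly mixing sequence satisfies it, whatever its mixing rate.

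## 4 Approximation Schemes

For a finite set $I\subset\mathbb Z$, let $x(I)$ be the lexicographically smallest solution of

$$\min_{x\in\mathbf X}\ c^{\mathrm T}x,\quad\text{subject to}\quad f(x,Y_i)\le0,\quad i\in I. \tag{2}$$

A fixed solution of (1) almost surely satisfies all sampled constraints. Hence $x(I)$ exists and $c^{\mathrm T}x(I)\le v^\star$ almost surely. The *scenario solution* is $x_n=x([n])$.

The second scheme uses integers $m,N\ge1$ with $N+m-1\le n$. Solve (2) on sliding windows:

$$x^{[j]}=x(\{j,\dots,j+m-1\}),\qquad j\in[N].$$

A *centerpoint* is a point $z$ such that every closed half-space containing $z$ contains $x^{[j]}$ for at least $N/(p+1)$ indices $j$. Centerpoints exist [18, Sect. 1.4] and form a compact subset of the convex hull of the $x^{[j]}$. The *centerpoint solution* $\hat z_n$ is the lexicographically smallest one. It too satisfies $c^{\mathrm T}\hat z_n\le v^\star$ almost surely.

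Neither scheme uses the law of the sequence. For both, consistency reduces to the convergence of the violation probability to zero.

## 5 Main Results

### 5.1 Scenario Solutions

**Theorem 5.1** *(a) If the sequence is nondegenerate, then $\mathbb EV(x_n)\to0$, uniformly over all convex programs in $\mathbb R^p$, for each $p$.*

*(b) A Harris chain is nondegenerate, and for such a chain $V(x_n)\to0$ almost surely for every convex program.*

*(c) If the sequence is pairwise singular, there is a regular convex program in $\mathbb R^2$ with a unique solution $\bar x$ such that, almost surely,*

$$x_n\to\bar x\qquad\text{and}\qquad V(x_n)=1\quad\text{for all sufficiently large } n.$$

*If $\mathbf Y=[0,1]$ and $\pi$ is Lebesgue measure, $f$ can be taken to be the maximum of two $C^\infty$ functions of $(x,y)$.*

*Remark 5.1* (i) Dimension two is minimal in (c). When $p=1$, the sets $\Gamma(y)$ are intervals. The ergodic Glivenko–Cantelli theorem, applied to their endpoints, gives $V(x_n)\to0$.

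(ii) By [5], the failure in (c) also cannot occur when the sets $B(x)$ form a suitably measurable VC class, as they do for semi-algebraic $f$.

### 5.2 Arbitrary Procedures

**Theorem 5.2** *For a stationary ergodic sequence, the following are equivalent:*

*(i) the sequence is uniformly recurrent;*

*(ii) some procedure is consistent for every regular convex program, in every dimension;*

*(iii) some procedure is consistent for every regular convex program in $\mathbb R^2$.*

In this theorem the law is known and $f$ is not. The proof also covers the opposite situation.

**Corollary 5.1** *There are a compact convex set $\mathbf X\subset\mathbb R^2$, a vector $c$, a compact metric space $\mathbf S$ and a continuous function $f_0$ on $\mathbf X\times\mathbf S$, convex in $x$, with the following property. The program is regular for every marginal law on $\mathbf S$, but no single rule based on the observed scenarios is consistent for all stationary ergodic sequences in $\mathbf S$.*

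*Remark 5.2* The substantial implication in Theorem 5.2 is (iii)⇒(i). The procedure that proves (ii) searches a slowly growing finite set. It uses regularity and the numbers $\theta_n$. The next result needs neither.

### 5.3 Centerpoint Solutions

**Theorem 5.3** *(a) Suppose that the sequence is Cesàro strongly mixing. Take $m=\lfloor\sqrt n\rfloor$ and $N=n-m+1$. Then $\mathbb EV(\hat z_n)\to0$, uniformly over all convex programs in $\mathbb R^p$, for each $p$.*

*(b) There is an absolute constant $C$ with the following property. Given $n$, $p$ and $\beta\in(0,1)$, one can choose $m$ and $N$ such that, for every stationary Markov chain with spectral gap $\gamma$ and every convex program in $\mathbb R^p$,*

$$V(\hat z_n)\le\frac{C\,p^3\ln(2p)\,\big(p\ln(2p)+\ln(1/\beta)\big)}{\gamma\,n} \tag{3}$$

*with probability at least $1-\beta$.*

*Remark 5.3* (i) The choice of $m$ and $N$ does not involve $\gamma$. The scenario solution satisfies no bound of this kind: in Sect. 6 its violation probability is eventually one for chains with $\gamma$ arbitrarily close to one.

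(ii) For fixed $p$ and small $\beta$, the order $\ln(1/\beta)/(\gamma n)$ is optimal among procedures whose cost never exceeds $v^\star$. Consider the chain on $\{0,1\}$ that is redrawn from $\pi$ with probability $\gamma$ at each step, where $\pi\{1\}=\varepsilon\le1/2$. Let $\mathbf X=\Gamma(0)=[0,1]$ and $c=-1$, and let $\Gamma(1)$ be either $[0,1]$ or $[0,1/2]$. Until state 1 is observed, such a procedure must return $1$. In the second program its violation probability is therefore $\varepsilon$ with probability at least $(1-\varepsilon)(1-\gamma\varepsilon)^{n-1}$.

### 5.4 Markov Chains

**Theorem 5.4** *A stationary ergodic Markov chain belongs to exactly one of the following classes.*

*(I) It is Harris. Then the scenario solution is consistent for every convex program.*

*(II) It is uniformly recurrent but not Harris. Then the scenario solution fails as in Theorem 5.1(c).*

*(III) It is not uniformly recurrent. Then the scenario solution fails in the same way, and no procedure is consistent for all regular convex programs in $\mathbb R^2$.*

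*In classes (I) and (II), the centerpoint solution of Theorem 5.3(a) is consistent for every convex program.*

Thus, for Markov sampling, the centerpoint solution is consistent for all convex programs whenever any procedure is.

## 6 An Example

Let $\pi$ be Lebesgue measure on $[0,1]$. The following chains all have this marginal, so a given $f$ defines the same robust program for each of them.

1. *Noisy rotation.* Let $Y_{i+1}=Y_i+\alpha+\xi_i \pmod 1$, where the $\xi_i$ are i.i.d. with a density. The chain is in class (I), however small the noise.

2. *Partly refreshed digits.* At each step, every binary digit is independently kept with probability $\lambda\in(0,1)$ and otherwise redrawn. A Walsh function involving $r$ digits is an eigenfunction with eigenvalue $\lambda^r$, so $\gamma=1-\lambda$. The proportion of digits on which $Y_0$ and $Y_k$ agree is almost surely $(1+\lambda^k)/2$, whereas it is $1/2$ under $\pi\otimes\pi$. The chain is in class (II), however small $\lambda$ is.

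3. *Deterministic sequences.* Let $Y_{i+1}=\Phi(Y_i)$, where $\Phi$ preserves $\pi$ and is ergodic. This covers irrational rotations, the doubling map and the von Neumann–Kakutani map. The last one generates, with a random start, the base 2 Halton sequence used in [4, Sect. 6].

   These chains are in class (III). Let $t(y)=\min\{j\ge0:\Phi^jy\le r\}$, so that $\pi\{t=j\}\le r$ for all $j$. Let $j_0$ be the least integer with $\pi\{t\le j_0\}\ge1/2$, and put $A=\{t>j_0\}$. The first $n$ observations avoid $A$ whenever $n\le t(Y_1)\le j_0$. Hence $\theta_n\ge(1/2-r)(1/2-nr)$ for small $r$, and so $\theta_n\ge1/4$.

4. *Autoregression with discrete noise.* Let $Y_{i+1}=(Y_i+\xi_i)/2$, with independent fair bits $\xi_i$. Its time reversal is the doubling map, and $\theta_n$ is invariant under time reversal. It is therefore in class (III).

## 7 Concluding Remarks

Under dependence, convergence of scenario solutions, their asymptotic feasibility and the existence of a consistent procedure are three different properties. For stationary ergodic Markov chains, Theorem 5.4 determines when each of the last two holds for all convex programs.

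Some questions remain open. Outside the Markov case, nondegeneracy and pairwise singularity are not complementary, so Theorem 5.1 is not a characterization there. We do not know whether regularity can be dropped from Theorem 5.2(ii) for non-Markov sequences. We do not claim that the power of $p$ in (3) is optimal.

## Appendix A: Proofs

### Proof of Theorem 5.1

**(a)** Fix $k\ge1$. Put $W_i=\{j:|j-i|<k\}$, $q=p(2k-1)$ and $x^{(i)}=x([n]\setminus W_i)$. Choose a basis of $[n]$ (Lemma B.1), and let $D$ be the set of $i\in[n]$ for which $W_i$ meets it. Then $|D|\le q$, and $x^{(i)}=x_n$ for $i\notin D$.

Let $\nu(\omega,\cdot)$ be the conditional law of $Y_0$ given $(Y_j)_{j\notin W_0}$. Then $\nu_i=\nu(T^i\omega,\cdot)$ is the conditional law of $Y_i$ given $(Y_j)_{j\notin W_i}$. Since $x^{(i)}$ is a function of the conditioning variables,

$$\mathbb E\sum_{i=1}^n\nu_i(B(x^{(i)}))=\mathbb E\sum_{i=1}^n\mathbf 1\{Y_i\in B(x^{(i)})\}\le q.$$

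The inequality holds because only indices in $D$ contribute. Replacing $x^{(i)}$ by $x_n$ changes at most $q$ terms. Therefore

$$S_n:=\sum_{i=1}^n\nu_i(B(x_n))\quad\text{satisfies}\quad\mathbb ES_n\le2q. \tag{4}$$

Let $\varphi(\omega,y)$ be a jointly measurable density of the part of $\nu(\omega,\cdot)$ that is absolutely continuous with respect to $\pi$. Then

$$V(x_n)\le\frac{S_n}n+\Delta_n,\qquad \Delta_n:=\int\Big(1-\frac1n\sum_{i=1}^n\varphi(T^i\omega,y)\Big)_+\pi(\mathrm dy). \tag{5}$$

As $\mathbb E\nu=\pi$, we have $\mathbb E\varphi(\cdot,y)\le1$ for almost every $y$. Birkhoff's theorem for each such $y$, Fubini's theorem and dominated convergence give

$$\Delta_n\to\int\big(1-\mathbb E\varphi(\cdot,y)\big)\pi(\mathrm dy)=s_k,$$

almost surely and in mean. The variable $\Delta_n$ does not depend on the program. By (4) and (5), $\limsup_n\sup\mathbb EV(x_n)\le s_k$, where the supremum is over programs in $\mathbb R^p$. Let $k\to\infty$.

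**(b)** We first recall why the singular part of $Q^k$ vanishes in the limit. Let $\sigma_k(y)$ be the mass of the $\pi$-singular part $Q^k_{\rm s}(y,\cdot)$ of $Q^k(y,\cdot)$. Since $\pi Q=\pi$, the kernel $Q$ preserves absolute continuity. Mixtures of absolutely continuous measures are also absolutely continuous. Hence

$$\sigma_{k+l}(y)\le\int\sigma_l(y')\,Q^k_{\rm s}(y,\mathrm dy'). \tag{6}$$

In particular, $\sigma_k$ decreases to a function $\sigma$ with $\sigma\le Q\sigma$. Stationarity gives $\sigma=Q\sigma$ almost everywhere, and ergodicity makes $\sigma$ almost everywhere constant. This constant is less than one because the chain is Harris.

For almost every $y$, all the measures $Q^k(y,\cdot)$ are carried by the set where $\sigma$ equals this constant. Letting $l\to\infty$ and then $k\to\infty$ in (6) yields $\sigma\le\sigma^2$. Thus $\bar\sigma_k:=\int\sigma_k\,\mathrm d\pi\to0$.

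Let $r_k$ be the density of the absolutely continuous part of $Q^k$, and let $\Lambda$ be the law of $(Y_{-k},Y_k)$. The law of $(Y_{-k},Y_k,Y_0)$ dominates the measure

$$r_k(a,y)\,r_k(y,b)\,\pi(\mathrm da)\,\pi(\mathrm db)\,\pi(\mathrm dy),$$

whose mass is at least $1-2\bar\sigma_k$. This measure is absolutely continuous with respect to the product of its own $(a,b)$-marginal and $\pi$, hence with respect to $\Lambda\otimes\pi$. By the Markov property, $\nu$ is the conditional law of $Y_0$ given $(Y_{-k},Y_k)$. It follows that $s_k\le2\bar\sigma_k\to0$.

For almost sure convergence we bound $\mathbb ES_n^2$. For $i,j\in[n]$ with $|i-j|\ge2k$, put $x^{(i,j)}=x([n]\setminus(W_i\cup W_j))$. This equals $x_n$ unless $i$ or $j$ is in $D$. Hence

$$S_n^2\le(4k+2q)S_n+\sum_{|i-j|\ge2k}\nu_i(B(x^{(i,j)}))\,\nu_j(B(x^{(i,j)})).$$

Given the variables outside $W_i\cup W_j$, the variables $Y_i$ and $Y_j$ are independent with laws $\nu_i$ and $\nu_j$. The expectation of the last sum is thus the expected number of these ordered pairs for which $x^{(i,j)}$ violates both constraints $i$ and $j$.

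In such a pair one index, say $i$, is in $D$. Moreover $x^{(i,j)}\ne x^{(i)}$, because $x^{(i)}$ satisfies constraint $j$. So $W_j$ meets a fixed basis of $[n]\setminus W_i$, which leaves at most $q$ choices for $j$. There are therefore at most $2q^2$ such pairs.

With (4), this gives $\sup_n\mathbb ES_n^2<\infty$. Hence $\sum_n\mathbb E(S_n/n)^2<\infty$, and $S_n/n\to0$ almost surely. By (5), $\limsup_nV(x_n)\le s_k$ almost surely for every $k$.

**(c)** The measure $\pi$ has no atom. Indeed, by recurrence, an atom would give some pair $(Y_0,Y_k)$ an atom in common with $\pi\otimes\pi$. By the isomorphism theorem for standard probability spaces, we may assume that $\pi$ is Lebesgue measure on $\mathbf Y=[0,1]$.

Pairwise singularity provides a Lebesgue-null Borel set $Z\subset[0,1]^2$ that almost surely contains $(Y_j,Y_i)$ for all $i$ and $j$, including $i=j$.

Let $u_n=\min_{i\le n}Y_i$. Almost surely, $u_n>0$ and $u_n\downarrow0$. For $k\ge1$, put $L_k=[2^{-k},2^{1-k}]$ and choose $n_k$ with $\mathbb P\{u_{n_k}\ge2^{-k}\}\le2^{-k}$. By inner regularity, there is a compact set $Z_k\subseteq Z\cap(L_k\times[0,1])$ such that, with probability at least $1-2^{-k}$,

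$$(Y_j,Y_i)\in Z_k\quad\text{for all } i,j\in[n_k]\text{ with }Y_j\in L_k. \tag{7}$$

The set $Z_\infty=(\{0\}\times[0,1])\cup\bigcup_kZ_k$ is compact and Lebesgue-null.

Choose $\psi\in C^\infty(\mathbb R^2)$ with zero set $Z_\infty$, such that $0\le\psi\le1$ and $|\partial_u^2\psi(u,y)|\le1$. To obtain it, write the complement of $Z_\infty$ as a countable union of open discs and add their bump functions with sufficiently small positive coefficients. For $x=(u,t)\in\mathbf X=[-1,1]\times[0,3]$, set

$$c^{\mathrm T}x=t-3u,\qquad f(x,y)=\max\{u-y,\ u^2+\psi(u,y)-t\}.$$

This is a convex program. Its feasible set contains $[-1,0]\times[2,3]$ and the origin, and lies in $\{u\le0,\ t\ge u^2\}$. It is therefore regular, with unique solution $\bar x=(0,0)$.

Every point satisfying the first $n$ constraints has

$$t-3u\ge u^2-3u\ge u_n^2-3u_n,$$

with equality throughout only at $(u_n,u_n^2)$. We show that this point eventually satisfies those constraints.

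By the Borel–Cantelli lemma, almost surely both (7) and $u_{n_k}<2^{-k}$ hold for all large $k$. For large $n$, choose $k$ with $u_n\in L_k$. Then $k$ is large and $n<n_k$. By (7), $\psi(u_n,Y_i)=0$ for all $i\in[n]$. Hence $x_n=(u_n,u_n^2)$, which tends to $\bar x$.

This point violates every constraint $y$ with $(u_n,y)\notin Z_\infty$. By Fubini's theorem, the section of $Z_\infty$ at each $Y_j$ is almost surely null. Since $u_n$ is one of the $Y_j$, we obtain $V(x_n)=1$. □

### Proof of Theorem 5.2

**(i)⇒(ii).** Enumerate the rational points of $\mathbb R^p$. Choose integers $l_n\to\infty$ with $l_n\theta_n\to0$. Let $z_n$ be a cheapest point, among the first $l_n$, that belongs to $\bigcap_{i\le n}\Gamma(Y_i)$. Break ties by index, and take $z_n=x_n$ if there is no such point.

In a regular program the rational feasible points are dense in the feasible set, and almost surely they satisfy all sampled constraints. Hence a candidate almost surely exists from some deterministic $n$ onwards, and $\limsup_nc^{\mathrm T}z_n\le v^\star$.

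A fixed point $z\in\mathbf X$ can be selected only if the sample avoids $B(z)$. It thus contributes at most $\theta_n$ to $\mathbb EV(z_n)$. For large $n$, therefore, $\mathbb EV(z_n)\le l_n\theta_n\to0$.

**(ii)⇒(iii)** is immediate.

**(iii)⇒(i).** Suppose that (i) fails and that $(z_n)$ is a procedure as in (iii). Since $\theta_n$ is nonincreasing, there is $\varepsilon>0$ such that, for every $n$, some set $A$ satisfies

$$\pi(A)\ge\varepsilon,\qquad\mathbb P\{Y_1,\dots,Y_n\notin A\}\ge\varepsilon. \tag{8}$$

If $\pi$ were carried by finitely many points, ergodicity would give $\theta_n\to0$. Hence there are sets of arbitrarily small positive measure.

We construct a random program in stages. At each stage we wait until the procedure is close to a provisional solution, and then forbid that solution on a set satisfying (8). Each change is hidden among many random constraints, so that it hardly affects the earlier stages.

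*Step 1: a family of programs.* Let $\mathbf X=\{(u,t):u^2\le t\le1\}$ and $c^{\mathrm T}x=t-3u$. For $j\ge1$, put $w_j=2^{-j}$ and

$$\ell_j(u,t)=u^2-t+\frac{w_j^2}{16}-(u-w_j)^2,\qquad C_j=\{x\in\mathbf X:\ell_j(x)>0\}.$$

The function $\ell_j$ is affine. The cap $C_j$ is a relative neighborhood of $(w_j,w_j^2)$ and lies in $\{|u-w_j|<w_j/4\}$. It contains no other point $(w_i,w_i^2)$ and no point with $u\le0$.

For a label $(a,b)\in\mathbf S=[0,1]\times\{0,1\}^{\mathbb N}$, define

$$f_0(x,(a,b))=\max\Big\{u-a,\ \sup_j2^{-j}b_j\ell_j(x)\Big\}.$$

This function is continuous, and convex in $x$. The label imposes $u\le a$ and removes the caps with $b_j=1$.

Every measurable map $g=(a,b):\mathbf Y\to\mathbf S$ defines a program through $f(x,y)=f_0(x,g(y))$. It is regular, because $\mathbf X\cap\{u\le0\}$ is feasible. Write $z_n[g]$ for the output of the procedure. The argument below even allows the procedure to observe the labels $g(Y_i)$.

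*Step 2: the construction.* Let $(\mathcal P_j)$ be a refining sequence of finite measurable partitions that separates the points of $\mathbf Y$. Start from $g^0=(1,b^0)$, where $b_j^0$ is constant on each cell of $\mathcal P_j$. Its values, over all $j$ and all cells, are independent fair bits, independent of the sequence. From now on, probabilities also average over the random program. Put $n_0=1$.

At stage $l\ge1$, choose a set $R_l$ with $\pi(R_l)>0$, and a finite set $I_l\subset\mathbb N$ lying beyond $I_1,\dots,I_{l-1}$, such that

$$n_{l-1}\pi(R_l)+\mathbb P(F_l)+\big(2^{n_{l-1}}/|I_l|\big)^{1/2}\le\varepsilon\,2^{-l-1}. \tag{9}$$

Here $F_l$ is the event that two distinct values among $Y_1,\dots,Y_{n_{l-1}}$ lie in one cell of $\mathcal P_{\min I_l}$. Its probability tends to zero as $\min I_l$ grows, so the choice is possible.

Draw $\iota_l$ uniformly from $I_l$, independently of everything else. Obtain $\tilde g^l$ from $g^{l-1}$ by setting $a=w_{\iota_l}$ on $R_l$ and $b_{\iota_l}=0$ everywhere.

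In the program $\tilde g^l$, the point $(w_{\iota_l},w_{\iota_l}^2)$ satisfies every constraint, and feasibility forces $u\le w_{\iota_l}$. This point is therefore the unique solution. The procedure is consistent for each realization of $\tilde g^l$. By dominated convergence, there is a deterministic $n_l>n_{l-1}$ with

$$\mathbb P\{z_{n_l}[\tilde g^l]\in C_{\iota_l}\}\ge1-\varepsilon/4.$$

Let $A_l$ satisfy (8) for $n=n_l$. Obtain $g^l$ from $\tilde g^l$ by setting $b_{\iota_l}=\mathbf 1_{A_l}$. The two programs produce the same first $n_l$ observations when the sample avoids $A_l$. Hence

$$\mathbb P\{z_{n_l}[g^l]\in C_{\iota_l}\}\ge3\varepsilon/4. \tag{10}$$

Along the construction $a$ decreases, and each $b_j$ is altered in at most one stage. Thus $g^l$ converges pointwise to a map $g^\infty$.

*Step 3: later stages are almost invisible.* Fix $l$. For $l\le k\le\infty$, let $\mathcal L_k$ be the law of

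$$\big(\iota_l,\ (Y_i,g^k(Y_i))_{i\le n_l}\big).$$

We claim that, for finite $k>l$, the total variation distance between $\mathcal L_k$ and $\mathcal L_{k-1}$ is at most $\varepsilon2^{-k-1}$.

Condition on the sequence and on $\iota_1,\dots,\iota_{k-1}$. Suppose that $F_k$ does not occur and that $Y_1,\dots,Y_{n_l}$ avoid $R_k$. Let $d\le n_{k-1}$ be the number of distinct values among these observations. Call *column $j$* the vector in $\{0,1\}^d$ formed by evaluating $b_j$ at these values.

The observed values of $a$ and the columns outside $I_k$ are the same for $g^{k-1}$ and $g^k$. They are independent of $\iota_k$ and of the columns in $I_k$. Under $g^{k-1}$, the columns in $I_k$ are independent and uniform. Under $g^k$, one of them, chosen uniformly, is replaced by a fixed vector $e$. The likelihood ratio is

$$\frac{2^d}{|I_k|}\sum_{j\in I_k}\mathbf 1\{\text{column } j=e\}.$$

Under $g^{k-1}$ it has mean one and variance at most $2^d/|I_k|$, whatever $e$ is. The conditional distance is thus at most $(2^d/|I_k|)^{1/2}$, and (9) proves the claim.

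Summing, every $\mathcal L_k$ with finite $k\ge l$ is within $\varepsilon/4$ of $\mathcal L_l$. Since $\sum_k\pi(R_k)<\infty$, the observed values of $a$ are almost surely eventually constant, and so is each column. The bound therefore passes to $\mathcal L_\infty$ on events involving only finitely many columns. These events form a generating algebra, so the bound holds on all events.

*Step 4: conclusion.* By (10) and Step 3,

$$\mathbb P\{z_{n_l}[g^\infty]\in C_{\iota_l}\}\ge\varepsilon/2\qquad\text{for every } l.$$

In the program $g^\infty$, each point of $C_{\iota_l}$ violates all constraints indexed by $A_l$. Thus $\mathbb P\{V(z_{n_l}[g^\infty])\ge\varepsilon\}\ge\varepsilon/2$ for every $l$. But the procedure is consistent for each realization of $g^\infty$, so this probability tends to zero by dominated convergence. This is a contradiction. □

### Proof of Corollary 5.1

Take $\mathbf X$, $c$, $\mathbf S$ and $f_0$ from Step 1. Let $(Y_i)$ be an irrational rotation, which is not uniformly recurrent (Sect. 6). For every measurable $g$, the sequence $(g(Y_i))$ is stationary and ergodic. A rule consistent for all these sequences would contradict Steps 2–4. □

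### Proof of Theorem 5.3

Let $\mu$ be the common law of the window solutions $x^{[j]}$. Put

$$\tau=\frac1{8(p+1)},\qquad J=1+(2p/\tau)^{c_0p},\qquad \eta_m(t)=\sup_{\pi(A)\ge t}\mathbb P\{Y_1,\dots,Y_m\notin A\},$$

where $c_0$ is the constant of Theorem B.1. For any probability measure on $\mathbb R^p$, at most $J$ brackets of width $\tau/2$ cover the closed half-spaces and the whole space.

Call $z\in\mathbf X$ *deep* if every closed half-space containing $z$ has $\mu$-measure at least $2\tau$.

*Step 1: deep points are nearly feasible.* We claim that every deep point $z$ with $V(z)>0$ satisfies

$$\tau\le J\,\eta_m\big(\tau V(z)/2\big). \tag{11}$$

Discard the null set on which $\Gamma(y)$ is empty. For $y\in B(z)$, let $a(y)$ be $z$ minus its projection on $\Gamma(y)$. This is a nonzero measurable function of $y$, and

$$a(y)^{\mathrm T}(x-z)<0\qquad\text{for all }x\in\Gamma(y). \tag{12}$$

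Let $\rho$ be the law of $a(Y_0)$ conditional on $Y_0\in B(z)$, and put $H(x)=\{a:a^{\mathrm T}(x-z)\ge0\}$. By Fubini's theorem and the depth of $z$,

$$\mathbb E\,\rho(H(x^{[1]}))=\int\mu\{x:a^{\mathrm T}(x-z)\ge0\}\,\rho(\mathrm da)\ge2\tau.$$

So $\rho(H(x^{[1]}))\ge\tau$ with probability at least $\tau$.

Fix brackets for $\rho$. On this event, $H(x^{[1]})$ contains the lower set $L$ of a bracket with $\rho(L)\ge\tau/2$. The set $A_L=\{y\in B(z):a(y)\in L\}$ has $\pi(A_L)\ge\tau V(z)/2$. By (12), $x^{[1]}$ violates every constraint indexed by $A_L$. Hence $Y_1,\dots,Y_m$ avoid $A_L$. A union bound over the at most $J$ deterministic sets $A_L$ proves (11).

*Step 2: the centerpoint is likely to be deep.* Let $\mu_N$ be the empirical measure of the window solutions, and fix brackets for $\mu$. If $\hat z_n$ is not deep, it lies in a closed half-space of $\mu$-measure less than $2\tau$. That half-space has $\mu_N$-measure at least $1/(p+1)=8\tau$. Passing to the upper set of its bracket gives

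$$\mathbb P\{\hat z_n\text{ is not deep}\}\le J\sup_{\mu(U)\le3\tau}\mathbb P\{\mu_N(U)\ge8\tau\}. \tag{13}$$

*Step 3: proof of (a).* Consider any event determined by a window of length $m$. Let $r(l)$ be the covariance between its indicator and the translate of that indicator by $l$. Then $|r(l)|\le1/4$, and the definition of $\kappa_K$ gives

$$\Big|\sum_{k=1}^Kr(m-1+k)\Big|\le K\kappa_K.$$

The frequency of the event over $N$ consecutive windows therefore has variance at most

$$\frac mN+\frac2{N^2}\sum_{K=1}^NK\kappa_K\le\frac mN+2\bar\kappa_N,\qquad\text{where }\ \bar\kappa_N:=\frac1N\sum_{K=1}^N\kappa_K\to0.$$

By Chebyshev's inequality, the right-hand side of (13) is at most $J(m/N+2\bar\kappa_N)/(5\tau)^2$.

The same estimate, for $m$ windows of length one, gives $\eta_m(t)\le(1/m+2\bar\kappa_m)/t^2$. By (11), every deep point satisfies

$$V(z)^2\le4J\tau^{-3}(1/m+2\bar\kappa_m).$$

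Both bounds tend to zero, and both depend on the program only through $p$. This proves (a).

*Step 4: proof of (b).* Take

$$M=\lceil\tau^{-1}\ln(J/\beta)\rceil,\qquad m=\lfloor n/(2M+1)\rfloor,\qquad N=2mM.$$

We show that, with probability at least $1-\beta$,

$$V(\hat z_n)\le\frac{4(2M+1)\ln(J/\tau)}{\gamma\tau n}. \tag{14}$$

This implies (3), since $\ln(J/\tau)=O(p\ln(2p))$. If $n<2M+1$, the bound exceeds one and we use $m=N=1$ instead. Assume therefore that $m\ge1$. Then $m\ge n/(4M+2)$ and $N+m-1\le n$.

Lemma B.2 gives $\eta_m(t)\le e^{-\gamma mt}$. By (11), every deep point satisfies

$$V(z)\le\frac{2\ln(J/\tau)}{\gamma\tau m}, \tag{15}$$

and this is at most the right-hand side of (14). If $(1-\gamma)^m>\tau$, then $\gamma m<\ln(1/\tau)$, and both bounds exceed one. We may thus assume $(1-\gamma)^m\le\tau$. It remains to bound (13) by $\beta$.

Fix $U$ with $\mu(U)\le3\tau$. Split $[N]$ into its $2m$ residue classes modulo $2m$, each of size $M$. Any subfamily of the windows in one class forms a Markov chain, possibly inhomogeneous. Its transition operators have norm at most $(1-\gamma)^m\le\tau$ on functions of mean zero, because each factors through a power $Q^d$ with $d>m$.

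By Lemma B.2, any $s$ windows of one class all have their solutions in $U$ with probability at most $(4\tau)^s$. Let $S$ count the windows of the class whose solution is in $U$. Expanding the product gives

$$\mathbb Ee^{S}=\mathbb E\prod_j\big(1+(e-1)\mathbf 1\{x^{[j]}\in U\}\big)\le\big(1+4(e-1)\tau\big)^M\le e^{7\tau M}.$$

The variable $M\mu_N(U)$ is the average of the $2m$ counts, so Jensen's inequality yields $\mathbb Ee^{M\mu_N(U)}\le e^{7\tau M}$. By Markov's inequality,

$$\mathbb P\{\mu_N(U)\ge8\tau\}\le e^{-\tau M}\le\beta/J.$$

Together with (13) and (15), this proves (14). □

### Proof of Theorem 5.4

By Theorem 5.1(b) and Theorem 5.2, a Harris chain is uniformly recurrent. The three classes therefore form a partition. A chain that is not Harris is pairwise singular, so the assertions in (I)–(III) follow from Theorems 5.1 and 5.2.

By Theorem 5.3(a), it remains to show that a uniformly recurrent chain is Cesàro strongly mixing. The argument uses almost invariant functions; compare [17].

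Suppose that $\kappa_n>\delta>0$ for infinitely many $n$. For such an $n$, the Markov property provides a function $g:\mathbf Y\to[0,1]$, with mean $\bar g$, such that $G=n^{-1}\sum_{k=1}^nQ^kg$ satisfies

$$\int(G-\bar g)_+\,\mathrm d\pi=\int(G-\bar g)_-\,\mathrm d\pi>\delta.$$

Hence $A=\{G\ge\bar g+\delta/2\}$ has $\pi(A)\ge\delta/2$, and $\pi\{G\le\bar g\}\ge\delta$. Since $|QG-G|\le1/n$,

$$\mathbb E\big(G(Y_1)-G(Y_0)\big)^2=2\int G\,(G-QG)\,\mathrm d\pi\le2/n.$$

Fix $m$. If $G(Y_1)\le\bar g$ and one of $Y_1,\dots,Y_m$ lies in $A$, then the absolute increments of $G$ along this path sum to at least $\delta/2$. By Markov's inequality,

$$\mathbb P\{Y_1,\dots,Y_m\notin A\}\ge\delta-\frac{2m}{\delta}\sqrt{2/n}.$$

Letting $n\to\infty$ along the subsequence gives $\theta_m\ge\delta^2/2$ for every $m$. The chain is therefore not uniformly recurrent. □

## Appendix B: Some Mathematical Concepts

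### B.1 Bases

The following form of Helly's theorem underlies [1].

**Lemma B.1** *Whenever (2) is feasible, there is $I_0\subseteq I$, called a basis of $I$, with $|I_0|\le p$ and $x(I_0)=x(I)$. Moreover, $x(I')=x(I)$ for $I_0\subseteq I'\subseteq I$.*

*Proof* Order $\mathbf X$ lexicographically, first by cost and then by coordinates. The points strictly preceding $x(I)$ form a convex set $K$ that does not meet $\bigcap_{i\in I}\Gamma(Y_i)$. By Helly's theorem, some subfamily of at most $p+1$ of the sets $K$, $\Gamma(Y_i)$ has empty intersection. It must include $K$, since the other sets share the point $x(I)$. The remaining members give $I_0$. The last assertion holds because $x(I_0)$ satisfies all constraints in $I'$. □

### B.2 Brackets for Half-Spaces

Let $\mu$ be a probability measure on $\mathbb R^p$. A *bracket* of width $\eta$ is a pair of measurable sets $L\subseteq U$ with $\mu(U\setminus L)\le\eta$. It covers a set $H$ if $L\subseteq H\subseteq U$.

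**Theorem B.1** (Braverman, Kol, Moran and Saxena [19]) *There is an absolute constant $c_0$ such that, for every $p\ge1$, every $\eta\in(0,1/2]$ and every probability measure on $\mathbb R^p$, the half-spaces can be covered by at most $(p/\eta)^{c_0p}$ brackets of width $\eta$.*

### B.3 Confinement of Markov Chains

The next estimate is standard for random walks on expanders (see [20]).

**Lemma B.2** *Let $Z_1,\dots,Z_s$ be a possibly inhomogeneous Markov chain with a common marginal law. Suppose that its transition operators have norm at most $\lambda\le1$ on square-integrable functions of mean zero. If a set $E$ has marginal probability $r$, then*

$$\mathbb P\{Z_1,\dots,Z_s\in E\}\le\big(r+\lambda(1-r)\big)^s.$$

*Proof* Let $P$ be one of the operators. Let $g$ and $h$ be supported in $E$ with $L^2$ norm one. Their means satisfy $\bar g^2,\bar h^2\le r$. Therefore

$$|\langle g,Ph\rangle|\le|\bar g\bar h|+\lambda\sqrt{(1-\bar g^2)(1-\bar h^2)}\le\lambda+(1-\lambda)\frac{\bar g^2+\bar h^2}2\le r+\lambda(1-r).$$

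So $\mathbf 1_EP\mathbf 1_E$ has norm at most $r+\lambda(1-r)$. The probability in question is at most $r$ times the product of $s-1$ such norms. □

## References

1. Calafiore, G., Campi, M.C.: Uncertain convex programs: Randomized solutions and confidence levels. Math. Program. **102**, 25–46 (2005)
2. Campi, M.C., Garatti, S.: The exact feasibility of randomized solutions of uncertain convex programs. SIAM J. Optim. **19**, 1211–1230 (2008)
3. Calafiore, G.C.: Exact risk-complexity laws for projective boundaries in scenario optimization and distribution-free certification. arXiv:2609.01355 (2026)
4. Seri, R., Choirat, C.: Scenario approximation of robust and chance-constrained programs. J. Optim. Theory Appl. **158**, 590–614 (2013)
5. Adams, T.M., Nobel, A.B.: Uniform convergence of Vapnik–Chervonenkis classes under ergodic sampling. Ann. Probab. **38**, 1345–1367 (2010)
6. van Handel, R.: The universal Glivenko–Cantelli property. Probab. Theory Relat. Fields **155**, 911–934 (2013)
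7. Nobel, A., Dembo, A.: A note on uniform laws of averages for dependent processes. Stat. Probab. Lett. **17**, 169–172 (1993)
8. Nobel, A.: A counterexample concerning uniform ergodic theorems for a class of functions. Stat. Probab. Lett. **24**, 165–168 (1995)
9. Lam, H., Li, F.: General feasibility bounds for sample average approximation via Vapnik–Chervonenkis dimension. arXiv:2103.01324 (2021)
10. Barber, R.F., Pananjady, A.: Predictive inference for time series: Why is split conformal effective despite temporal dependence? Preprint (2025)
11. Aaronson, J., Burton, R., Dehling, H., Gilat, D., Hill, T., Weiss, B.: Strong laws for L- and U-statistics. Trans. Am. Math. Soc. **348**, 2845–2866 (1996)
12. Nobel, A.B.: Limits to classification and regression estimation from ergodic processes. Ann. Stat. **27**, 262–273 (1999)
13. Hanneke, S.: Learning whenever learning is possible: Universal learning under general stochastic processes. J. Mach. Learn. Res. **22**(130), 1–116 (2021)
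14. Tancer, M.: Non-representability of finite projective planes by convex sets. Proc. Am. Math. Soc. **138**, 3285–3291 (2010)
15. Kamp, M., Boley, M., Missura, O., Gärtner, T.: Effective parallelisation for machine learning. In: Advances in Neural Information Processing Systems, vol. 30 (2017)
16. Foguel, S.R.: The Ergodic Theory of Markov Processes. Van Nostrand Reinhold, New York (1969)
17. Rosenblatt, M.: Uniform ergodicity and strong mixing. Z. Wahrscheinlichkeitstheor. Verw. Geb. **24**, 79–84 (1972)
18. Matoušek, J.: Lectures on Discrete Geometry. Springer, New York (2002)
19. Braverman, M., Kol, G., Moran, S., Saxena, R.R.: Near optimal distributed learning of halfspaces for two parties. In: Conference on Learning Theory, Proc. Mach. Learn. Res., vol. 134 (2021)
20. Alon, N., Feige, U., Wigderson, A., Zuckerman, D.: Derandomized graph products. Comput. Complex. **5**, 60–75 (1995)
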